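# Half-Duplex Gaussian Relay Channels with Correlated Noises: Monotonicity of the Capacity and New Capacity Results

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the half-duplex Gaussian relay channel with a fixed listening schedule, positive link gains, and correlation $\rho$ between the noises at the relay and the destination. We first prove that, for all gains and powers, the capacity is nonincreasing in $\rho$ up to the point where the channel is degraded or reversely degraded, and nondecreasing afterwards. In particular, negative correlation never reduces the capacity. Such a property was known for the rates of particular relaying schemes. We then give two capacity results at $\rho=1$. If the source-relay link is weaker than the direct link, Compress-and-Forward (CF) is optimal at all powers, so coherent cooperation gives no gain. If that link is stronger and the relay power exceeds an explicit threshold, a combination of Decode-and-Forward (DF) and CF is optimal. For large relay power, this capacity lies strictly above the DF and CF rates and strictly below the cut-set bound. At $\rho=-1$, CF is suboptimal for all gains and powers.

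## I. Introduction

The study of the three-node relay channel goes back to van der Meulen [1]. Cover and El Gamal [2] gave the cut-set upper bound, the DF and CF strategies, and a strategy that superposes the two. Høst-Madsen and Zhang [3] evaluated the cut-set, DF and CF bounds for a Gaussian relay that listens for a fixed fraction of the time and transmits in the remainder. Upper bounds below the cut-set bound were later found for Gaussian relay channels [4]–[6], but the capacity is still unknown in general.

A common interferer makes the noises at the relay and the destination correlated. Zhang, Jiang, Goldsmith and Cui [7] asked how this correlation affects relaying. They identified the value $\rho^*$ at which the channel is degraded or reversely degraded, and obtained the capacity there. They also showed that the CF and amplify-and-forward rates decrease with $\rho$ on $[-1,0]$. Zhou and Yu [8] approximated the full-duplex capacity to within a constant gap for every $\rho$. When the noises are fully correlated and the relay has a separate digital link to the destination, the cut-set bound is tight [9], and a scalar modulo scheme attains it [10].

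Two questions remain. The first is whether the benefit of negative correlation belongs to the channel or only to those schemes. A constant-gap approximation cannot decide this, and neither can the usual degradation argument, because changing $\rho$ leaves both marginal channels unchanged. The second is what full correlation is worth when the source and the relay share a band. Coherent cooperation is then possible, and the cut-set bound no longer meets the CF rate.

For the half-duplex channel, we settle the first question and part of the second.

1. For all gains and powers, the capacity is nonincreasing on $[-1,\rho^*]$ and nondecreasing on $[\rho^*,1]$ (Theorem 1).
2. With fully correlated noises, and unless the two receivers see the same signal, CF is optimal exactly when $\rho=1$ and the source-relay link is weaker than the direct link (Theorem 2).
3. With $\rho=1$, a stronger source-relay link, and relay power above an explicit threshold, a combination of DF and CF achieves the capacity (Theorem 3).

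The proof of Theorem 1 needs no capacity formula. It mixes copies of a code by an orthogonal matrix, a device that Shomorony and Avestimehr [11] used to compare noise distributions. It then replaces the resulting degraded channel uses by digital transmission. The converse of Theorem 2 uses the Ornstein–Uhlenbeck semigroup, which appears in a different relay converse in [5]. The converse of Theorem 3 uses independent samples from the relay's posterior, a standard tool in Bayesian inference [12]. Aguerri and Gündüz [13] reported optimality of combined DF and CF for a class of state-dependent channels with orthogonal links. In our model the links are not orthogonal, and the main task of the converse is to limit coherent cooperation.

Section II defines the model. Section III proves monotonicity, and Section IV treats fully correlated noises. Section V gives numerical values, and Section VI concludes.

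## II. Channel Model

We use the time-division model of [3], [7]. The relay listens for a fraction $\alpha\in(0,1)$ of the time and transmits for the fraction $\bar\alpha=1-\alpha$. Let $\gamma_{21},\gamma_{31},\gamma_{32}$ be the noise-normalized power gains of the source-relay, source-destination and relay-destination links. Let $P_1^{(1)},P_1^{(2)}$ be the source powers in the two phases, and $P_2$ the relay power. All amplitude gains and powers are positive. Put
$$a=\sqrt{\gamma_{21}/\gamma_{31}},\qquad S_1=\gamma_{31}P_1^{(1)},\qquad S_2=\gamma_{31}P_1^{(2)},\qquad S_r=\gamma_{32}P_2 .$$
After scaling, the channel is
$$\text{listening phase: }\ Y_1=aX+Z_1,\quad Y=X+Z;\qquad\quad \text{cooperation phase: }\ Y'=G+F+Z'.$$
The source sends $X$ and $G$, the relay receives $Y_1$ and sends $F$, and the destination receives $\mathbf Y=(Y,Y')$. The noises are jointly Gaussian with zero mean and unit variance, and are independent across uses. Within a listening use, $\mathbb E[Z_1Z]=\rho$. The same letters denote vectors over a block.

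A code of length $n>0$ has a uniform message $M$ on a finite set, source signals $X=x(M)$ and $G=g(M)$, and a relay signal $F=f(Y_1)$. It occupies $n_1$ listening uses followed by $n_2$ cooperation uses, subject to
$$n_1\le\alpha n,\quad n_2\le\bar\alpha n,\quad \mathbb E\|X\|^2\le\alpha nS_1,\quad \mathbb E\|G\|^2\le\bar\alpha nS_2,\quad \mathbb E\|F\|^2\le\bar\alpha nS_r. \tag{1}$$
The capacity under vanishing average error probability is $C(\rho)$. Alternating the phases slot by slot gives the same capacity: listening earlier cannot hurt, and a delay of one block costs no rate.

Logarithms are natural, and $\Gamma(x)=\frac12\log(1+x)$. We repeatedly use the following maximum-entropy bound. If $N$ is a standard Gaussian vector of dimension at most $t$, independent of $B$, then
$$h(B+N)-h(N)\le t\,\Gamma\big(\mathbb E\|B\|^2/t\big). \tag{2}$$

Define
$$R_{\rm mac}(\rho_x)=\alpha\Gamma(S_1)+\bar\alpha\Gamma\big(S_2+S_r+2\rho_x\sqrt{S_2S_r}\big).$$
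The DF rate of [3], [7] is
$$R_{\rm df}=\max_{0\le\rho_x\le1}\min\big\{R_{\rm mac}(\rho_x),\ \alpha\Gamma(a^2S_1)+\bar\alpha\Gamma((1-\rho_x^2)S_2)\big\}.$$
When $|\rho|=1$ and $\rho\ne a$, the broadcast cut is infinite. The CF rate and the cut-set bound of [7] then reduce to
$$R_{\rm cf}=R_{\rm mac}(0),\qquad C^+=R_{\rm mac}(1).$$
Finally, let $\rho^*=\min\{a,1/a\}$. At $\rho=\rho^*$, the channel is reversely degraded if $a\le1$ and degraded if $a\ge1$.

## III. Achievable Rates and Monotonicity of the Capacity

### A. A Superposition Scheme

All our achievable rates come from one construction. A *test block* of length $n$ has three parts:

- digital listening uses, with input $X^\circ$ and outputs $(Y_1^\circ,Y^\circ)$;
- further listening uses, with input $X$ and outputs $(Y_1,Y)$;
- cooperation uses, with inputs $G$ and $F=f(Y_1,T,V)$ and output $Y'$.

Here $T$ and $V$ are auxiliary random vectors, and $X^\circ$, $(T,X,G)$, $V$ and the noises are mutually independent. We require $V$ to be constant unless $|\rho|=1$ and $\rho\neq a$. The total numbers of uses and the expected energies must satisfy (1). Write
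$$W=(X,G,V),\qquad J_r=I(X^\circ;Y_1^\circ),\qquad J_d=I(X^\circ;Y^\circ).$$

**Proposition 1 (Achievable rates).** *Every test block satisfies*
$$nC(\rho)\ge J_d+I(W;\mathbf Y|T), \tag{3}$$
$$nC(\rho)\ge\min\{J_r+I(W;\mathbf Y|T),\ J_d+I(W,T;\mathbf Y)\}. \tag{4}$$

The proof is a standard random-coding argument, given in Appendix A. Fano's inequality and (3), with no digital uses and constant $T,V$, show that
$$C(\rho)=\sup\frac1nI(M;\mathbf Y), \tag{5}$$
where the supremum is over all codes satisfying (1), regardless of their error probability.

### B. Monotonicity in the Noise Correlation

**Theorem 1 (Negative correlation never reduces the capacity).** *For the half-duplex channel of Section II, with any $a,\alpha,S_1,S_2,S_r$, the capacity $C(\rho)$ is nonincreasing on $[-1,\rho^*]$ and nondecreasing on $[\rho^*,1]$.*

Fix $\rho_0\in[-1,1]$. A *two-type channel* is one whose listening uses are divided into a known set $A$ with noise correlation $\rho_0$ and a known set $B$ with noise correlation $\rho^*$. We compare it with two ordinary channels.

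**Lemma 1 (Mixing).** *Let $\rho=\theta\rho_0+(1-\theta)\rho^*$ with $0\le\theta\le1$. Suppose a code of length $n$ has $I(M;\mathbf Y)=I_0$ at correlation $\rho$. Then, for every $k\ge1$, some code of length $(k+1)n$ on a two-type channel has mutual information at least $kI_0$.*

*Proof.* Let $j=\lceil k\theta\rceil$, and let $\Pi$ be the diagonal matrix of order $k+1$ with $j$ ones followed by zeros. The vector $(\theta,\dots,\theta,j-k\theta)$ has entries in $[0,1]$ and sum $j$, so it is majorized by the diagonal of $\Pi$.

Horn's theorem [14] states that every vector majorized by a given real spectrum is the diagonal of a real symmetric matrix with that spectrum. Hence there is a real orthogonal matrix $O$ such that
$$\sum_{i\le j}O_{il}^2=\theta,\qquad l=1,\dots,k.$$

Take $k+1$ groups of $n_1$ listening uses. Put the first $j$ groups in $A$ and the others in $B$. For independent messages $M_1,\dots,M_k$, the source sends $\sum_{l\le k}O_{il}\,x(M_l)$ in group $i$. The total energy equals that of the $k$ codewords.

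For each $l\le k$, each receiver multiplies its output in group $i$ by $O_{il}$ and sums over $i$. The relay obtains $a\,x(M_l)$ plus noise, and the destination obtains $x(M_l)$ plus noise. These noises are Gaussian, have unit variance, and are independent across the $n_1$ coordinates. Their correlation is $\theta\rho_0+(1-\theta)\rho^*=\rho$.

Now run the cooperation phase of the original code separately for each $l$. Each copy has exactly the joint law of the original code at correlation $\rho$. Different copies may have dependent noises, but their messages are independent. Therefore
$$I(M_1,\dots,M_k;\text{all destination outputs})\ge\sum_{l=1}^k I(M_l;\text{outputs of copy }l)=kI_0.\qquad\blacksquare$$

**Lemma 2 (Replacement).** *Every code of length $n$ on a two-type channel satisfies $I(M;Y^A,Y^B,Y')\le nC(\rho_0)$.*

*Proof.* Write $W=(X^A,G)$ and $\mathbf Y=(Y^A,Y')$. Set
$$J_r=I(X^B;Y_1^B),\qquad J_d=I(X^B;Y^B).$$
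Given the message and all outputs in $B$, the law of $\mathbf Y$ depends only on $(W,Y_1^B)$. Below, $N$ is standard Gaussian and independent of the message and of the noises outside $B$.

*Case $a\le1$.* Here $\rho^*=a$, so $Y_1^B=aY^B+\sqrt{1-a^2}\,N$, with $N$ also independent of $Z^B$. Let $T=(Y^B,Y_1^B)$. Then $I(M;T)=J_d$, and
$$I(M;Y^B,\mathbf Y)\le I(M;T)+I(M;\mathbf Y|T)=J_d+I(W;\mathbf Y|T). \tag{6}$$

*Case $a>1$.* Here $\rho^*=1/a$, so $Y^B=Y_1^B/a+\sqrt{1-a^{-2}}\,N$, with $N$ also independent of $Z_1^B$. Let $T=Y_1^B$. Revealing $T$ to the destination makes $Y^B$ redundant, so
$$I(M;Y^B,\mathbf Y)\le J_r+I(W;\mathbf Y|T). \tag{7}$$
The chain rule also gives
$$I(M;Y^B,\mathbf Y)\le J_d+I(M,T,Y^B;\mathbf Y)=J_d+I(W,T;\mathbf Y). \tag{8}$$

We now build a test block for the channel whose correlation is $\rho_0$ in every listening use. Make the uses in $B$ digital, with $X^\circ$ an independent copy of $X^B$. Keep the joint law of $(T,X^A,G)$ from the code, and take $V$ constant. Keep the relay function $f(Y_1^A,Y_1^B)$, with its second argument now read from the auxiliary variable $T$.

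The numbers of uses, the energies, and the law of $(T,W,\mathbf Y)$ are unchanged. So are $J_r$ and $J_d$, since they depend only on the marginal channels. If $a\le1$, the lemma follows from (6) and (3). If $a>1$, it follows from (7), (8) and (4). $\blacksquare$

*Proof of Theorem 1.* Let $\rho$ lie between $\rho_0$ and $\rho^*$. For any code at correlation $\rho$, the two lemmas give $kI_0\le(k+1)nC(\rho_0)$. Let $k\to\infty$ and use (5). This gives $C(\rho)\le C(\rho_0)$. $\blacksquare$

*Remark 1.* The minimum at $\rho^*$ already follows from [7], because the schemes that are optimal there have rates independent of $\rho$. The new content is the ordering of all other correlations on each side of $\rho^*$. Strict monotonicity fails in general. If $\alpha\Gamma(a^2S_1)\ge R_{\rm mac}(1)$, then DF meets the cut-set bound for every $\rho$.

*Remark 2.* Since $\rho^*$ depends only on $a$, Theorem 1 also holds after optimizing over $\alpha$ and the power allocation. The proof does not use the Gaussian form of the cooperation phase. It therefore applies as well when that phase is a separate Gaussian or digital link from the relay to the destination.

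*Remark 3.* For a fixed code, write $Z=\rho Z_1+\sqrt{1-\rho^2}\,N$. The constraints (1) do not depend on $\rho$, and $(M,\mathbf Y)$ varies continuously with $\rho$ almost surely. Mutual information is lower semicontinuous under weak convergence, so (5) shows that $C$ is lower semicontinuous. By Theorem 1, $C(\rho)\uparrow C(1)$ as $\rho\uparrow1$ whenever $a\ne1$. The capacities found below are thus also the limits for nonsingular noise.

## IV. Capacity under Fully Correlated Noises

In this section $|\rho|=1$ and $\rho\ne a$. The message and $Y$ determine $Y_1$, and hence $F$. Every code therefore satisfies
$$I(M;\mathbf Y)=h(Y,Y')-h(Z)-h(Z'). \tag{9}$$

### A. Compress-and-Forward

**Theorem 2 (Optimality of CF).** *If $\rho=1$ and $a<1$, then for all $\alpha,S_1,S_2,S_r$,*
$$C(1)=R_{\rm cf}=\alpha\Gamma(S_1)+\bar\alpha\Gamma(S_2+S_r).$$
*If instead $\rho=1$ and $a>1$, or $\rho=-1$ and $a>0$, then $C(\rho)>R_{\rm cf}$.*

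*Proof.* Achievability of $R_{\rm cf}$ is known [7]. It also follows from (3) with independent Gaussian $X^\circ$, $G$ and $F=V$.

For the converse, let $\rho=1$ and $a<1$, and fix a code. Define
$$\bar f(y)=\mathbb E f\big(ay+\sqrt{1-a^2}\,N\big),$$
where $N$ is standard Gaussian. This function does not depend on the message, so the destination can compute $\bar f(Y)$.

Condition on $M=m$, and put $\phi(z)=f(a\,x(m)+z)$. Then $F=\phi(Z)$, and
$$\bar f(Y)=\mathbb E\big[\phi\big(aZ+\sqrt{1-a^2}\,N\big)\,\big|\,Z\big].$$
Expand $\phi=\sum_{j\ge0}\phi_j$ into orthogonal Hermite components of total degree $j$. By Mehler's formula, $\bar f(Y)=\sum_j a^j\phi_j(Z)$. Hence
$$F-\bar f(Y)=\sum_{j\ge1}(1-a^j)\phi_j(Z).$$
This vector has zero conditional mean, and its conditional energy is at most that of $F$. Since $G$ is constant given $M$,
$$\mathbb E\|G+F-\bar f(Y)\|^2\le\mathbb E\|G\|^2+\mathbb E\|F\|^2\le\bar\alpha n(S_2+S_r).$$
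Now $h(Y,Y')\le h(Y)+h(Y'-\bar f(Y))$. By (9) and (2), $I(M;\mathbf Y)\le nR_{\rm cf}$.

The strict inequalities in the other cases are proved in Appendix B. $\blacksquare$

*Remark 4.* When $a<1$, the destination can predict the entire conditional mean of the relay signal given the message, without bias. That mean is the only part that could combine coherently with the source. Theorems 1 and 2 together give
$$C(\rho)\le\alpha\Gamma(S_1)+\bar\alpha\Gamma(S_2+S_r)<C(-1)\qquad\text{for }a<1\text{ and }a\le\rho\le1.$$
Thus the equality of the CF rates at $\rho=\pm1$, observed in [7], does not extend to the capacity.

### B. Combined Decode- and Compress-and-Forward

Let $\rho=1$ and $a>1$, and put
$$\beta_0=\frac{a(2a-1)}{a-1}.$$
The next bound charges the relay only for the part of its signal that is not aligned with the source.

**Proposition 2 (Upper bound for a strong source-relay link).** *If $\rho=1$, $a>1$ and $\beta\ge\beta_0$, then every code satisfies*
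$$\frac1nI(M;\mathbf Y)\le\alpha\Gamma(a^2S_1)+\bar\alpha\Gamma\!\left(\frac{\mathbb E\|F-\beta G\|^2}{\bar\alpha n}\right).$$

*Proof.* Given $Y_1$, draw $M_1$ and $M_2$ independently from the posterior law of $M$, and independently of $(M,Z')$. For $k=1,2$, let $U_k=(M_1,\dots,M_k)$. Let $\bar X_k$ and $\bar G_k$ be the averages of $x(M_i)$ and $g(M_i)$ over $i\le k$. Define
$$\hat X=\mathbb E[X|Y_1],\qquad \hat G=\mathbb E[G|Y_1],\qquad \mu=\mathbb E\|X-\hat X\|^2,\qquad \nu=\mathbb E\|G-\hat G\|^2.$$
Since $U_k\to Y_1\to\mathbf Y$ is a Markov chain, (9) gives
$$I(M;\mathbf Y)\le I(U_k;Y_1)+[h(Y|U_k)-h(Z)]+[h(Y'|U_k)-h(Z')]. \tag{10}$$
We bound the three terms and then average over $k$.

*Step 1: the information in the samples.* The pair $(M_1,Y_1)$ has the law of $(M,Y_1)$, so
$$I(U_1;Y_1)=I(M;Y_1)\le\alpha n\Gamma(a^2S_1). \tag{11}$$
Let $\pi_j(y)=\Pr(M=j|Y_1=y)$. Direct differentiation gives
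$$\nabla\log\pi_j(y)=a\big(x(j)-\hat X(y)\big).$$
The Gaussian logarithmic Sobolev inequality [15] states that, under a Gaussian law with identity covariance, a smooth positive function $\pi$ satisfies
$$\mathbb E[\pi\log\pi]-\mathbb E\pi\,\log\mathbb E\pi\le\tfrac12\,\mathbb E\big[\pi\|\nabla\log\pi\|^2\big].$$
Given $M_1=i$, the vector $Y_1$ has such a law, with mean $a\,x(i)$. Apply the inequality to each $\pi_j$ and sum over $j$. The left side becomes $I(M_2;Y_1|M_1=i)$. Averaging over $i$ yields
$$I(U_2;Y_1)-I(U_1;Y_1)=I(M_2;Y_1|M_1)\le\tfrac12a^2\mu. \tag{12}$$

*Step 2: the listening phase.* Since $Z_1=Z$, we have $Y=Y_1-(a-1)X$. Thus
$$Y-\bar X_k=(Y_1-a\hat X)-(a-1)(X-\hat X)-(\bar X_k-\hat X).$$
The first term is a function of $Y_1$. The other two are centered and independent given $Y_1$. All three are therefore orthogonal.

The orthogonal decomposition $Z=(Y_1-a\hat X)-a(X-\hat X)$ shows that the first term has energy $n_1-a^2\mu$. It follows that
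$$\mathbb E\|Y-\bar X_k\|^2=n_1+\big(1-2a+1/k\big)\mu.$$
Every vector $B$ in $\mathbb R^{n_1}$ satisfies $h(B)-h(Z)\le\frac12(\mathbb E\|B\|^2-n_1)$. Hence
$$h(Y|U_k)-h(Z)\le\tfrac12\big(1-2a+1/k\big)\mu. \tag{13}$$

*Step 3: the cooperation phase.* The decomposition
$$G+F-(1+\beta)\bar G_k=(F-\beta\hat G)+(G-\hat G)-(1+\beta)(\bar G_k-\hat G)$$
is orthogonal for the same reason. Put $D=\mathbb E\|F-\beta G\|^2=\mathbb E\|F-\beta\hat G\|^2+\beta^2\nu$. The left side then has energy
$$D_k=D+\big(1-\beta^2+(1+\beta)^2/k\big)\nu.$$
By (2),
$$h(Y'|U_k)-h(Z')\le\bar\alpha n\,\Gamma\big(D_k/(\bar\alpha n)\big). \tag{14}$$

*Step 4: averaging.* Give weight $1-w$ to $k=1$ and weight $w$ to $k=2$ in (10), where
$$w=\frac{4(a-1)}{2a^2-1}.$$
This lies in $(0,1)$ because $a>1$ and $2a^2-4a+3>0$. The terms in $\mu$ from (12) and (13) add up to
$$\tfrac12\big[2-2a+w(a^2-\tfrac12)\big]\mu=0.$$
Also,
$$(1-w)D_1+wD_2=D+(1+\beta)\big[2-\tfrac12w(1+\beta)\big]\nu\le D,$$
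because $\beta\ge\beta_0$ is equivalent to $w(1+\beta)\ge4$. The claim follows from (11), (14), and the fact that $\Gamma$ is concave and increasing. $\blacksquare$

To state the capacity result, define
$$R_{\rm rel}(\rho_x)=\alpha\Gamma(a^2S_1)+\bar\alpha\Gamma\big((1-\rho_x^2)S_r\big),\qquad K=\left(\frac{1+a^2S_1}{1+S_1}\right)^{\alpha/\bar\alpha}>1.$$

**Theorem 3 (Optimality of combined DF and CF).** *Let $\rho=1$ and $a>1$, and suppose that*
$$S_r\ge\max\left\{\beta_0^2S_2,\ \frac{(1+2\beta_0+K\beta_0^2)S_2}{K-1}-1\right\}. \tag{15}$$
*Then*
$$C(1)=\max_{0\le\rho_x\le1}\min\{R_{\rm mac}(\rho_x),\ R_{\rm rel}(\rho_x)\}. \tag{16}$$
*If also $1+(\sqrt{S_2}+\sqrt{S_r})^2>K$, then $\max\{R_{\rm df},R_{\rm cf}\}<C(1)<C^+$.*

*Proof. Achievability.* Use (4) with every listening use digital and $X^\circ$ Gaussian of power $S_1$. Let $T=G$ be Gaussian of power $S_2$. Let $V$ be independent Gaussian of power $(1-\rho_x^2)S_r$, and set
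$$F=\rho_x\sqrt{S_r/S_2}\;T+V.$$
As $n\to\infty$, the two terms of (4), divided by $n$, tend to $R_{\rm rel}(\rho_x)$ and $R_{\rm mac}(\rho_x)$.

*Converse.* On $[0,1]$, $R_{\rm mac}$ is strictly increasing and $R_{\rm rel}$ is strictly decreasing. So the maximum in (16) is attained at a unique point $r$.

Put $r_0=\beta_0\sqrt{S_2/S_r}$. The two parts of (15) say that $r_0\le1$ and $R_{\rm mac}(r_0)\le R_{\rm rel}(r_0)$. Hence $r\ge r_0$, and the maximum equals $R_{\rm mac}(r)$. If $r<1$, it also equals $R_{\rm rel}(r)$.

For a given code, set $c=\mathbb E\langle F,G\rangle/(\bar\alpha n)$. If $c\le r\sqrt{S_2S_r}$, then (9) and (2) give
$$\frac1nI(M;\mathbf Y)\le\alpha\Gamma(S_1)+\bar\alpha\Gamma(S_2+S_r+2c)\le R_{\rm mac}(r).$$
Otherwise $r<1$, by the Cauchy–Schwarz inequality. Take $\beta=r\sqrt{S_r/S_2}\ge\beta_0$. Then
$$\frac{\mathbb E\|F-\beta G\|^2}{\bar\alpha n}\le S_r-2\beta c+\beta^2S_2\le(1-r^2)S_r,$$
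and Proposition 2 gives $I(M;\mathbf Y)\le nR_{\rm rel}(r)$. This proves (16).

*Strict inequalities.* The additional condition says that $R_{\rm mac}(1)>R_{\rm rel}(1)$, so $0<r<1$. Thus $R_{\rm mac}(0)<C(1)<R_{\rm mac}(1)$.

In the definition of $R_{\rm df}$, the first term is below $C(1)$ when $\rho_x<r$. When $\rho_x\ge r$, the second term is below $R_{\rm rel}(r)$, because $S_2<S_r$ and $r<1$. The maximum over $\rho_x$ is attained, so $R_{\rm df}<C(1)$. $\blacksquare$

*Remark 5.* In the optimal scheme, the relay decodes one part of the message and sends it coherently with the source. With its remaining power, it forwards a binned quantization of its observation. This is the superposition idea of [2, Theorem 7], and the new part of Theorem 3 is the converse. By Theorem 1, under (15) the expression (16) also bounds $C(\rho)$ from above for every $\rho\in[1/a,1]$.

## V. Numerical Results

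The table gives rates in bits per channel use for $\rho=1$, $\alpha=1/2$ and $S_1=S_2=1$.

| $a$ | $S_r$ | $R_{\rm df}$ | $R_{\rm cf}$ | Capacity | $C^+$ |
|---|---|---|---|---|---|
| 1/2 | 2 | 0.330 | 0.750 | 0.750 | 0.943 |
| 1/2 | 117 | 0.330 | 1.974 | 1.974 | 2.034 |
| 2 | 117 | 0.830 | 1.974 | 2.019 | 2.034 |
| 4 | 117 | 1.272 | 1.974 | 2.030 | 2.034 |

The first two rows follow from Theorem 2. The last two follow from Theorem 3, whose thresholds (15) are about $67.7$ and $100.3$, respectively. In the third row, $r=8/\sqrt{117}$ and the capacity is exactly $\frac14\log_2270$. The CF rate and the cut-set bound are the same in the last three rows, while the capacity moves from the former toward the latter as the source-relay link improves.

## VI. Conclusion

For the fixed-schedule half-duplex Gaussian relay channel, moving the noise correlation away from $\rho^*$ never reduces the capacity. At $\rho=1$, we determined the capacity for all powers when $a<1$, and above the threshold (15) when $a>1$.

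We do not claim that (15) is the best threshold, and we have not determined the capacity at $\rho=-1$ in general. We have also not proved monotonicity for the in-band full-duplex channel. Lemma 2 does not apply there, because the destination hears the relay during the very uses that the lemma replaces.

## Appendix A: Proof of Proposition 1

*A private index for the relay.* Suppose $|\rho|=1$ and $\rho\ne a$. We use the modulo quantization of [10]. To convey $m_2\in\{0,\dots,Q-1\}$, the source spends one listening use and sends $\delta m_2/(a-\rho)$. In this use, $Y_1=\rho Y+\delta m_2$. The relay computes
$$\ell=\lfloor Y_1/\delta\rfloor\bmod Q.$$
Then $m_2=(\ell-\lfloor\rho Y/\delta\rfloor)\bmod Q$, so the destination recovers $m_2$ whenever it recovers $\ell$. For any $Q$, the energy can be made arbitrarily small by the choice of $\delta>0$. The index $\ell$ is independent of the other messages, the random codebooks, and the noises in all other uses. When $V$ is constant, this step is omitted.

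*Proof of (4).* Code over $L$ repetitions of the test block. Let $m_0,m_1,m_2$ have rates $R_0,R_1,R_2$ per repetition. Generate the following codewords, independently across repetitions:

- for each $m_0$, independent sequences distributed as $X^\circ$ and $T$;
- for each $(m_0,m_1)$, a sequence of pairs $(X,G)$ drawn conditionally on that $T$ sequence;
- for each $(m_0,\ell)$, a sequence distributed as $V$.

The relay decodes $m_0$ from the digital uses, which is reliable if $R_0<J_r$. It then applies $f(Y_1,T,V)$ in each repetition.

In the idealized system where the relay is given $m_0$, the destination sees a memoryless multiple-access channel with a common message [16]. Threshold decoding of the information densities is reliable if
$$R_1<I(X,G;\mathbf Y|T,V),\qquad R_2<I(V;\mathbf Y|T,X,G),$$
$$R_1+R_2<I(W;\mathbf Y|T),\qquad R_0+R_1+R_2<J_d+I(W,T;\mathbf Y).$$
A message whose bound is zero is omitted. The ensemble error probability is the same for every index triple, so $\ell$ need not be uniform. The real and idealized systems agree unless the relay errs.

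Since $V$ is independent of $(T,X,G)$, the first two bounds add up to at least the third. Every total rate below the minimum in (4) is therefore achievable.

*Proof of (3).* Use a single random $T$ sequence, known to all nodes as part of the code. The relay decodes nothing. The destination decodes $m_0$ from the digital uses if $R_0<J_d$. It decodes $(m_1,\ell)$ under the first three conditions above.

*Power constraints.* In both schemes, increase the nominal length by a factor $1+\epsilon$. A node that would exceed an energy budget sends zeros instead. By the law of large numbers, this has vanishing probability. Choose a codebook with small average error, and let $L\to\infty$ and then $\epsilon\to0$. $\blacksquare$

## Appendix B: Strict Suboptimality of CF

Let $|\rho|=1$ and $\rho<a$, which covers the remaining cases of Theorem 2. Pair one listening use, with $X\sim\mathcal N(0,S_1)$, with one cooperation use. Let $H_j$ be the orthonormal Hermite polynomial of degree $j\ge1$, and put
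$$\xi_s=pH_j\big(X/\sqrt{S_1}\big),\qquad \xi_r=qH_j\big(Y_1/\sqrt{1+a^2S_1}\big),\qquad \xi=\xi_s+\xi_r.$$
For small $\epsilon$, send $G=\epsilon\xi_s+G_0$ and $F=\epsilon\xi_r+V$. Here $G_0$ and $V$ are independent centered Gaussians with variances $S_2-\epsilon^2p^2$ and $S_r-\epsilon^2q^2$.

As in (9), this pair contributes $\Gamma(S_1)+h(Y'|Y)-h(Z')$ to (3). The output $Y'$ is $\epsilon\xi$ plus an independent Gaussian of variance $\sigma^2-\epsilon^2(p^2+q^2)$, where $\sigma^2=1+S_2+S_r$.

For any $B$ of finite variance and independent standard Gaussian $N$, it is known [17] that
$$I(B;\sqrt s\,B+N)=\tfrac s2\operatorname{Var}(B)+o(s)\qquad\text{as }s\to0.$$
The left side is also at most $\frac s2\operatorname{Var}(B)$. Apply this conditionally on $Y$, using dominated convergence. We obtain
$$h(Y'|Y)-h(Z')=\Gamma(S_2+S_r)+\frac{\epsilon^2}{2\sigma^2}\,\Delta+o(\epsilon^2),\qquad \Delta=\mathbb E\operatorname{Var}(\xi|Y)-p^2-q^2 .$$

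Let $r_1,r_2,r_3$ be the correlation coefficients of $(X,Y_1)$, $(X,Y)$ and $(Y_1,Y)$. Mehler's formula gives
$$\Delta=2pq\,r_1^j-\big(p\,r_2^j+q\,r_3^j\big)^2.$$
Also $r_1>0$, and
$$t:=\frac{r_2r_3}{r_1}=\frac{aS_1+\rho}{a(1+S_1)}<1.$$
Choose $j$ with $t^j<1/2$. If $t\le0$, then $j=1$ works, and otherwise any large $j$ works.

The matrix of the quadratic form $\Delta$ in $(p,q)$ has determinant $r_1^{2j}(2t^j-1)<0$. So $\Delta>0$ for some $(p,q)$. For small $\epsilon$, the pair contributes strictly more than $\Gamma(S_1)+\Gamma(S_2+S_r)$.

Finally, form a test block with constant $T$ and $\lfloor n\min\{\alpha,\bar\alpha\}\rfloor$ independent pairs of this kind. Use independent Gaussian inputs in the remaining uses, as in the achievability of $R_{\rm cf}$. Letting $n\to\infty$ in (3) gives $C(\rho)>R_{\rm cf}$. $\blacksquare$
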